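\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Reps}{\mathcal R_\epsilon}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{A Short Convergence Proof for\\the Path Feasibility Governor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planned path is useful only if a controller can follow it to the end without violating constraints. The Path Feasibility Governor (PathFG) of Zhang, Liu, and Liao-McPherson achieves this by advancing the reference of a nonlinear Model Predictive Controller (MPC) along the path. Their main theorem states that the reference arrives in finite time and that the tracking error obeys an input-to-state stability estimate. We give a short, self-contained proof in their setting: no disturbances, exact optimization, uniformly continuous stage and terminal costs, stabilizing terminal ingredients, and a continuous path of equilibria interior to the terminal set. Arrival follows from the convergence of a monotone sequence, and the estimate follows by averaging one cost inequality. Their assumption of a uniformly continuous optimal cost is not needed for the theorem as stated, in which the comparison functions may depend on the initial state. Under that assumption, or with a bounded input set, we also obtain one pair of comparison functions for all feasible initial conditions on a given path.
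\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{avigation} among obstacles is usually shared between a planner, which finds a geometric route, and a controller, which accounts for dynamics and constraints. A guarantee for the pair must show both that the system stays safe and that it does not stall along the route. For predictive controllers, safety follows from the familiar shifted input sequence \cite{Mayne}. Most of the work lies in excluding a stall.

One family of methods puts an artificial reference inside the MPC optimization problem and ties it to a path \cite{Lorenzen,Koehler}. Progress is then part of the objective, and the optimal cost is a natural Lyapunov function. These methods require a modified MPC problem.

Reference governors \cite{Bemporad,Garone} instead leave the controller intact and filter its reference. A recent version handles linear systems constrained to unions of polytopes \cite{Castroviejo}, and feasibility governors apply the principle to MPC \cite{FG,Skibik,Convens}. Here a reference update can raise the optimal cost, which complicates the analysis. For example, the linear theory in \cite{FG} combines input-to-state stability (ISS) with LaSalle's theorem.

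The Path Feasibility Governor (PathFG) of Zhang, Liu, and Liao-McPherson \cite{ZLL} extends feasibility governors to planned paths in non-convex domains. Its main guarantee is the Path Tracking theorem \cite[Theorem~2]{ZLL}. The proof given there, the only one we know of, has five lemmas. It obtains ISS and an asymptotic gain from two results of Jiang and Wang \cite{JW}, transfers that gain to the final predicted state, constructs a uniform minimum reference step, shows that such a step eventually occurs, and counts the steps.

In this work, we prove the two conclusions in the opposite order. Arrival needs no ISS theory. The path parameter is monotone, so its increments vanish and the tracking error tends to zero along a subsequence. The governor therefore eventually selects an interior point of the terminal set, and it can do so only at the end of the path. The ISS estimate then comes from averaging the cost inequality, with explicit formulas for the comparison functions. This removes the asymptotic gains, the minimum step, the waiting argument, and the counting argument. No stability theorem is cited, and continuity of the optimal cost is not used.

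The ingredients have precedents. Our safety proof is that of \cite{ZLL}, which also uses a neighborhood of the compact curve of equilibria. Estimating the cost of a shifted candidate, so as to avoid continuity of the optimal cost, is a standard device in the study of inherent robustness \cite{Allan}. Ruling out a wrong limit of the reference is a classical governor argument \cite{Bemporad}. Its closest relatives here are \cite[Lemma~4]{FG} and \cite[Lemma~2]{Lorenzen}, both for other controllers. Finding a small state by averaging a dissipation inequality is familiar from ISS theory \cite{Sontag} and MPC \cite{Grimm}. Our contribution is to show that these elementary devices suffice for the whole theorem.

Sections~\ref{sec:problem} and~\ref{sec:design} recall the setting and the controller. Section~\ref{sec:theory} states the results, and Section~\ref{sec:example} gives an example with a discontinuous optimal cost. Appendices~A and~B contain the complete proof of the main theorem. Appendix~C proves a separate uniformity statement.

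\medskip
\noindent\emph{Notation}: We write $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ is the Euclidean norm. The class $\K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\K_\infty$ of its unbounded members. A function $\beta(t,k)$ is in $\mathcal{KL}$ if it is of class $\K$ in $t$ and decreases to $0$ in $k$. A \emph{modulus} is a nondecreasing $\omega\colon[0,\infty)\to[0,\infty]$ with $\omega(t)\to0$ as $t\downarrow0$. Every finite-valued modulus is bounded above by a $\K_\infty$ function, for instance $t+t^{-1}\int_t^{2t}\omega$, extended by $0$ at $t=0$.

\section{Problem Formulation}\label{sec:problem}

Following \cite{ZLL}, we study the system
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\X,\quad u_k\in\U,
\end{equation}
where $\X=\{x\in\mathbb R^{n_x}\mid h_x(x)\le0\}$ and $\U=\{u\in\mathbb R^{n_u}\mid h_u(u)\le0\}$.

\begin{assume}\label{as:system}
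The map $f$ is locally Lipschitz and $h_x,h_u$ are continuous. Each $r$ in a set $\mathcal R\subseteq\mathbb R^{n_r}$ determines a pair $(\bar x_r,\bar u_r)\in\X\times\U$, continuous in $r$, with $f(\bar x_r,\bar u_r)=\bar x_r$.
\end{assume}

For a fixed $\epsilon>0$, the strictly admissible references are
\[
\Reps=\{r\in\mathcal R\mid h_x(\bar x_r)\le-\epsilon,\ h_u(\bar u_r)\le-\epsilon\}.
\]

\noindent\emph{Control objectives}: for a target $r\in\Reps$, respect the constraints at all times and asymptotically stabilize $\bar x_r$.

\section{Controller Design}\label{sec:design}

The controller in this section is that of \cite{ZLL}. As there, its definition presupposes that the minimum in \eqref{eq:OCP} and the maximum in \eqref{eq:g} are attained whenever these problems are feasible.

\subsection{Nonlinear MPC}

Fix a horizon $N\ge1$, a terminal set $\T\subseteq\X\times\mathcal R$, a stage cost $\ell\colon\X\times\U\times\Reps\to[0,\infty)$, and a terminal cost $V\colon\T\to[0,\infty)$. The optimal cost is
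\begin{equation}\label{eq:OCP}
\begin{aligned}
J(x,r)=\min_{\xi,\mu}\ &V(\xi_N,r)+\sum_{i=0}^{N-1}\ell(\xi_i,\mu_i,r)\\
\text{s.t. }\ &\xi_0=x,\quad(\xi_N,r)\in\T,\\
&\xi_{i+1}=f(\xi_i,\mu_i),\\
&\xi_i\in\X,\ \mu_i\in\U\quad(0\le i<N).
\end{aligned}
\end{equation}
Let $\Gamma\subseteq\X\times\Reps$ be the set of pairs for which \eqref{eq:OCP} is feasible. The MPC applies the first input of any minimizer.

\begin{assume}\label{as:mpc}
The costs $\ell$ and $V$ are uniformly continuous, with $\ell(\bar x_r,\bar u_r,r)=V(\bar x_r,r)=0$. There are $\alpha\in\K_\infty$, $\iota\in\K$, and $\kappa_{\rm T}\colon\T\to\U$ with the following properties, where $x^+=f(x,\kappa_{\rm T}(x,r))$.
\begin{itemize}
\item[A)] $\ell(x,u,r)\ge\alpha(\|x-\bar x_r\|)$ for $(x,r)\in\Gamma$ and $u\in\U$.
\item[B)] For $(x,r)\in\T$, we have $V(x,r)\ge\iota(\|x-\bar x_r\|)$ and
\[
\ell(x,\kappa_{\rm T}(x,r),r)+V(x^+,r)\le V(x,r).
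\]
\item[C)] $(x,r)\in\T$ implies $(x^+,r)\in\T$.
\item[D)] $(\bar x_r,r)\in\Int\T$ for every $r\in\Reps$.
\end{itemize}
\end{assume}

\begin{rmk}
These are Assumptions~2A--2D of \cite{ZLL}. We do not impose its Assumption~2E, that $J$ is uniformly continuous on $\Gamma$.
\end{rmk}

Applying $\kappa_{\rm T}$ for $N$ steps and summing the inequality in B) shows that, for $r\in\Reps$,
\begin{equation}\label{eq:JV}
(x,r)\in\T\implies(x,r)\in\Gamma\text{ and }J(x,r)\le V(x,r).
\end{equation}

\subsection{Path Feasibility Governor}

A \emph{feasible path} from $x_0$ to $r$ is a continuous map $p\colon[0,1]\to\Reps$ with $(x_0,p(0))\in\Gamma$ and $p(1)=r$. Let $\mathcal D_x(r)$ be the set of states $x_0$ that admit one.

\begin{assume}\label{as:path}
For $x_0\in\mathcal D_x(r)$, the planner supplies a feasible path $p$ from $x_0$ to $r$.
\end{assume}

A tilde indicates that the reference is $p(s)$. Thus $\tilde x_s=\bar x_{p(s)}$, $\tilde J(x,s)=J(x,p(s))$, and $\tilde\T=\{(x,s)\mid(x,p(s))\in\T\}$. We define $\tilde\ell$, $\tilde V$, $\tilde\kappa_{\rm T}$, and $\tilde\Gamma$ in the same way. The PathFG is the map
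\begin{equation}\label{eq:g}
g(z)=\max\{s\in[0,1]\mid(z,s)\in\tilde\T\}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

At time $k$, solve \eqref{eq:OCP} at $(x_k,p(s_k))$. Let $u_k$ be the first input and $z_k$ the final predicted state of the chosen minimizer. The closed loop is
\begin{equation}\label{eq:loop}
x_{k+1}=f(x_k,u_k),\qquad s_{k+1}=g(z_k).
\end{equation}
Throughout, $s_0$ is any value with $(x_0,s_0)\in\tilde\Gamma$. The choice $s_0=0$ always qualifies. By \eqref{eq:JV}, so does the choice $s_0=g(x_0)$ of \cite{ZLL} whenever it is defined.

We begin with safety, which is \cite[Theorem~1]{ZLL}.

\begin{theorem}[Safety and Feasibility]\label{th:safe}
Under Assumptions~\ref{as:system}--\ref{as:path}, let $r\in\Reps$ and $x_0\in\mathcal D_x(r)$. Then \eqref{eq:loop} is defined for every $k\in\mathbb N$, with $(x_k,s_k)\in\tilde\Gamma$, $x_k\in\X$, $u_k\in\U$, and $s_{k+1}\ge s_k$.
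\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

The main result is \cite[Theorem~2]{ZLL}, without the hypothesis on $J$.

\begin{theorem}[Path Tracking]\label{th:main}
Under Assumptions~\ref{as:system}--\ref{as:path}, let $r\in\Reps$ and $x_0\in\mathcal D_x(r)$, and consider the solution of \eqref{eq:loop}. There are $k^*\in\mathbb N$, $\beta\in\mathcal{KL}$, and $\gamma\in\K$ such that $s_k=1$ for all $k\ge k^*$ and, for all $k\in\mathbb N$,
\begin{equation}\label{eq:ISS}
\|x_k-\tilde x_{s_k}\|\le\beta(\|x_0-\tilde x_{s_0}\|,k)+\gamma\Big(\max_{j\le k}|s_{j+1}-s_j|\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

The proof gives the same estimate, with the same functions, from any starting time. Starting at $k^*$ recovers the corollary in \cite{ZLL}.

\begin{corollary}[Asymptotic Stability]\label{cor}
In Theorem~\ref{th:main}, $\beta$ can be chosen so that $\|x_k-\bar x_r\|\le\beta(\|x_{k^*}-\bar x_r\|,k-k^*)$ also holds for all $k\ge k^*$.
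\end{corollary}

As in \cite{ZLL}, Theorem~\ref{th:main} chooses $\beta$ and $\gamma$ after $x_0$. Appendix~B already produces functions that do not depend on the initial condition whenever the modulus in Lemma~\ref{lem:cost} is finite-valued. This is the case if $\tilde\ell$, $\tilde V$, and $\tilde J$ have moduli of continuity of class $\K$, which is the sense in which the proof in \cite{ZLL} uses uniform continuity. On an unbounded non-convex domain, uniform continuity in the $\varepsilon$--$\delta$ sense is weaker. The following supplement covers that case as well.

\begin{proposition}[Uniformity]\label{pr:unif}
Let Assumptions~\ref{as:system}--\ref{as:path} hold and fix the path. If $J$ is uniformly continuous on $\Gamma$, or if $\U$ is bounded, then one pair $\beta,\gamma$ satisfies \eqref{eq:ISS} for all $(x_0,s_0)\in\tilde\Gamma$.
\end{proposition}
\begin{proof}
See Appendix~C.
\end{proof}

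\section{Motion Planning for an Integrator}\label{sec:example}

A single obstacle can make $J$ discontinuous. Take $x_{k+1}=x_k+u_k$ on the real line, with $h_u(u)=|u|-1$ and $h_x(x)=\min\{x-1,\frac32-x\}$, so that the interval $(1,\frac32)$ is forbidden. Let $\mathcal R=(-\infty,\frac12]$, $\bar x_r=r$, $\bar u_r=0$, and $\epsilon=1$, which gives $\Reps=(-\infty,0]$. Assumptions~\ref{as:system} and~\ref{as:mpc} hold with $N=2$, $\ell=V=|x-r|$, $\kappa_{\rm T}=r-x$, and
\[
\T=\{(x,r)\mid r\le\tfrac12,\ |x-r|\le\tfrac12\}.
\]
For the reference $0$, the optimal states from $x=2$ are $(2,1,0)$, so $J(2,0)=3$. From $x=2+t$ with $0<t\le\frac12$, the only feasible states are $(2+t,\frac32,\frac12)$, so $J(2+t,0)=4+t$. Hence Assumption~2E of \cite{ZLL} fails. All results of Section~\ref{sec:theory} still apply to these initial states, with any target $r\le0$ and the path $p(s)=sr$.

\section{Conclusion}

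The nominal guarantees of the PathFG follow from one shifted input sequence, the monotonicity of the path parameter, and an average. The argument also proves the Path Tracking theorem without continuity of the optimal cost. Its comparison functions are explicit, but we do not claim that their decay rate is sharp.

\section*{Appendix}

Fix the path and write
\[
e_k=\|x_k-\tilde x_{s_k}\|,\quad d_k=s_{k+1}-s_k,\quad J_k=\tilde J(x_k,s_k).
\]

\subsection*{A. Proof of Theorem~\ref{th:safe}}

Suppose that $(x_k,s_k)\in\tilde\Gamma$, and let $(\xi,\mu)$ be the chosen minimizer, so that $\xi_1=x_{k+1}$ and $\xi_N=z_k$. Take any $s$ with $(z_k,s)\in\tilde\T$. By Assumption~\ref{as:mpc}C, the inputs $(\mu_1,\dots,\mu_{N-1},\tilde\kappa_{\rm T}(z_k,s))$ are feasible at $(x_{k+1},s)$. By Assumption~\ref{as:mpc}B,
\begin{equation}\label{eq:shift}
\tilde J(x_{k+1},s)\le\tilde V(z_k,s)+\sum_{i=1}^{N-1}\tilde\ell(\xi_i,\mu_i,s).
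\end{equation}
The value $s_k$ is one such $s$, and $s_{k+1}$ is the largest. Hence $s_{k+1}\ge s_k$ and $(x_{k+1},s_{k+1})\in\tilde\Gamma$. Induction gives feasibility at all times, and feasibility includes $x_k\in\X$ and $u_k\in\U$. \qed

\subsection*{B. Proof of Theorem~\ref{th:main}}

We first bound the optimal cost and its change over one step. Both conclusions are then read off from these bounds.

\begin{lemma}[Cost Bounds]\label{lem:cost}
There is a modulus $\omega$, determined by the problem data and the path, such that for all $k$
\begin{subequations}\label{eq:cost}
\begin{gather}
\alpha(e_k)\le J_k\le\omega(e_k),\label{eq:size}\\
J_{k+1}\le J_k-\alpha(e_k)+\omega(d_k).\label{eq:descent}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\omega_1(t)$ be the supremum of the absolute change in $\tilde\ell$ or $\tilde V$, within its domain, when $s$ changes by at most $t$ and the other arguments stay fixed. This is a modulus because $\ell$, $V$, and $p$ are uniformly continuous. Also let
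\[
\omega_2(t)=\sup\{\tilde J(x,s)\mid(x,s)\in\tilde\Gamma,\ \|x-\tilde x_s\|\le t\}.
\]
The compact curve $\{(\tilde x_s,p(s))\mid s\in[0,1]\}$ lies in $\Int\T$, so for small $t$ every pair in this supremum lies in $\tilde\T$. There, \eqref{eq:JV} gives $\tilde J(x,s)\le\tilde V(x,s)-\tilde V(\tilde x_s,s)$. Thus $\omega_2$ is a modulus by uniform continuity of $V$.

Put $\omega=N\omega_1+\omega_2$. Assumption~\ref{as:mpc}A and the definition of $\omega_2$ give \eqref{eq:size}. At $s=s_k$, the right side of \eqref{eq:shift} equals $J_k-\tilde\ell(x_k,u_k,s_k)\le J_k-\alpha(e_k)$. Passing to $s=s_{k+1}$ raises each of its $N$ terms by at most $\omega_1(d_k)$, which proves \eqref{eq:descent}.
\end{proof}

Next, monotonicity of $s_k$ forces arrival.

\begin{lemma}[Finite-Time Arrival]\label{lem:arrive}
There is $k^*$ with $s_k=1$ for all $k\ge k^*$.
\end{lemma}

\begin{proof}
The nondecreasing sequence $s_k$ has a limit $s_\infty\le1$, so $\omega(d_k)\to0$. If $\liminf e_k>0$, then \eqref{eq:descent} would drive $J_k$ below zero. Hence $e_k\to0$ along a subsequence, and along it
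\[
\iota(\|z_k-\tilde x_{s_k}\|)\le\tilde V(z_k,s_k)\le J_k\le\omega(e_k)\to0.
\]
Along the same subsequence, therefore,
\[
(z_k,p(s_{k+1}))\to(\tilde x_{s_\infty},p(s_\infty))\in\Int\T.
\]
So $(z_k,p(s_{k+1}))\in\Int\T$ for some $k$. If $s_{k+1}<1$, continuity of $p$ would make a larger $s$ feasible in \eqref{eq:g}. Thus $s_{k+1}=1$, and monotonicity keeps it there.
\end{proof}

The estimate \eqref{eq:ISS} rests on a fact about real sequences.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\alpha,\sigma\in\K_\infty$. Suppose that nonnegative sequences $e_j,d_j,J_j$ satisfy \eqref{eq:cost} at the times $j=0,\dots,k$, with $\sigma$ in place of $\omega$. Define $\chi(t)=\alpha^{-1}\big(\sigma(\alpha^{-1}(t))+t\big)$ and
\begin{equation}\label{eq:bg}
\beta(t,k)=\chi\Big(\frac{2\sigma(t)}{k+1}\Big),\qquad\gamma(t)=\chi(2\sigma(t)).
\end{equation}
Then $\beta\in\mathcal{KL}$, $\gamma\in\K_\infty$, and $e_k\le\beta(e_0,k)+\gamma(D)$, where $D=\max_{j\le k}d_j$.
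\end{lemma}

\begin{proof}
The class memberships hold because $\chi\in\K_\infty$. Put $c=\sigma(e_0)/(k+1)+\sigma(D)$. Summing \eqref{eq:descent} gives
\[
\sum_{j=0}^k\alpha(e_j)\le J_0+(k+1)\sigma(D)\le(k+1)c.
\]
So there is a last index $m\le k$ with $\alpha(e_m)\le c$. By \eqref{eq:descent}, step $m$ raises the cost by at most $c$, and the steps $m<j\le k$ do not raise it. Therefore
\[
\alpha(e_k)\le J_k\le J_m+c\le\sigma(\alpha^{-1}(c))+c,
\]
that is, $e_k\le\chi(c)$. Now use $\chi(a+b)\le\chi(2a)+\chi(2b)$.
\end{proof}

It remains to replace $\omega$ in \eqref{eq:cost} by some $\sigma\in\K_\infty$. If $\omega$ is finite-valued, take any $\sigma\ge\omega$. In general, $J_k$ is nonincreasing from $k^*$ on, so $C=\sup_kJ_k$ is finite. Both $J_k$ and $J_{k+1}-(J_k-\alpha(e_k))$ are at most $C$, so any $\sigma\ge\min\{\omega,C\}$ works. Lemmas~\ref{lem:arrive} and~\ref{lem:avg} now give Theorem~\ref{th:main}. Applying Lemma~\ref{lem:avg} from time $k^*$ gives Corollary~\ref{cor}. \qed

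\subsection*{C. Proof of Proposition~\ref{pr:unif}}

A uniformly continuous function is bounded on bounded subsets of its Euclidean domain. Apply this to $J$ in the first case. In the second case, apply it to $\ell$ and $V$, since predictions from a bounded set of states stay bounded. Either way, $\omega_2$ is finite-valued.

Choose $\eta>0$ with $\omega(\eta)\le1$, and $\sigma\in\K_\infty$ with $\sigma\ge\min\{\omega,1\}+\omega_2$. Call step $j$ \emph{long} if $d_j>\eta$, and \emph{short} otherwise. If steps $0,\dots,k$ are all short, Lemma~\ref{lem:avg} gives \eqref{eq:ISS} with the functions \eqref{eq:bg}, which do not depend on $(x_0,s_0)$. We enlarge these functions to allow long steps, of which there are at most $M=\lfloor1/\eta\rfloor$.

Let $q=\sigma(\alpha^{-1}(2))+1$. Treating $\alpha(e_j)\ge2$ and $\alpha(e_j)<2$ separately in \eqref{eq:descent}, we see that a short step satisfies
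\begin{equation}\label{eq:short}
J_{j+1}\le\max\{J_j-1,q\}.
\end{equation}
At any step, \eqref{eq:shift} with $s=s_j$ gives $\alpha(\|x_{j+1}-\tilde x_{s_j}\|)\le J_j$. Hence $J_{j+1}\le F(J_j)$, where $F(t)=t+\sigma(\alpha^{-1}(t)+\Delta)$ and $\Delta$ is the diameter of $\{\tilde x_s\mid s\in[0,1]\}$. Writing $F^M$ for the $M$-fold iterate, we obtain
\[
J_k\le F^M(\max\{J_j,q\})\qquad(j\le k).
\]
In particular, every $J_k$ is at most $B=F^M(\max\{\sigma(e_0),q\})$.

The first $\tau=(M+1)\lceil B\rceil$ steps include $\lceil B\rceil$ consecutive short ones. After these, the cost is at most $q$ by \eqref{eq:short}. So $J_k\le F^M(q)$ for $k\ge\tau$, and for all $k$
\[
\alpha(e_k)\le J_k\le F^M(q)+\frac{B\tau}{k+1}.
\]
Here $B\tau=b(e_0)$ for a finite nondecreasing function $b$. Choose $\rho\in\K_\infty$ above the modulus $\max\{b-b(1),0\}$, and put $a=F^M(q)+b(1)$. Then
\[
e_k\le\alpha^{-1}\Big(\frac{2\rho(e_0)}{k+1}\Big)+\alpha^{-1}(2a).
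\]
Add $\alpha^{-1}(2\rho(t)/(k+1))$ to $\beta(t,k)$, and add $\alpha^{-1}(2a)\,t/\eta$ to $\gamma(t)$. The enlarged pair also satisfies \eqref{eq:ISS} when some step $j\le k$ is long. \qed

\begin{thebibliography}{99}

\bibitem{Mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp.~789--814, 2000.

\bibitem{Lorenzen} M.~Lorenzen, T.~Alamo, M.~Mammarella, and F.~Dabbene, ``MPC-based motion planning for non-holonomic systems in non-convex domains,'' arXiv:2510.18402, 2025.

\bibitem{Koehler} J.~K\"ohler, D.~Zhang, R.~Soloperto, A.~Carron, and M.~Zeilinger, ``An MPC framework for efficient navigation of mobile robots in cluttered environments,'' arXiv:2509.15917, 2025.

\bibitem{Bemporad} A.~Bemporad, ``Reference governor for constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~43, pp.~415--419, 1998.

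\bibitem{Garone} E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol.~75, pp.~306--328, 2017.

\bibitem{Castroviejo} M.~Castroviejo-Fernandez and I.~Kolmanovsky, ``Dynamically feasible planning and control in complex environments: A scalable systematic approach,'' arXiv:2607.12178, 2026.

\bibitem{FG} D.~Liao-McPherson, T.~Skibik, T.~Cunis, I.~Kolmanovsky, and M.~M. Nicotra, ``A feasibility governor for enlarging the region of attraction of linear model predictive controllers,'' arXiv:2011.01924, 2020.

\bibitem{Skibik} T.~Skibik, D.~Liao-McPherson, and M.~M. Nicotra, ``A terminal set feasibility governor for linear model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~5089--5095, 2023.

\bibitem{Convens} B.~Convens, D.~Liao-McPherson, K.~Merckaert, B.~Vanderborght, and M.~M. Nicotra, ``A terminal state feasibility governor for real-time nonlinear model predictive control over arbitrary horizons,'' \emph{IEEE Trans. Control Syst. Technol.}, 2024, doi:10.1109/TCST.2024.3365996.

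\bibitem{ZLL} S.~Zhang, J.~Y.~Z. Liu, and D.~Liao-McPherson, ``Integrating planning and predictive control using the Path Feasibility Governor,'' arXiv:2507.09134, 2025.

\bibitem{JW} Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, pp.~857--869, 2001.

\bibitem{Allan} D.~A. Allan, C.~N. Bates, M.~J. Risbeck, and J.~B. Rawlings, ``On the inherent robustness of optimal and suboptimal nonlinear MPC,'' \emph{Syst. Control Lett.}, vol.~106, pp.~68--78, 2017.

\bibitem{Sontag} E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Syst. Control Lett.}, vol.~34, pp.~93--100, 1998.

\bibitem{Grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, vol.~50, pp.~546--558, 2005.

\end{thebibliography}

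\end{document}
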